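# When Does KL-LUCB Become Right? Sharp Budgets for Bandit Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual analysis of KL-LUCB measures how long the algorithm takes to certify the $m$ best of $K$ Bernoulli arms. We ask how long its current guess takes to become right, and how often it is wrong afterwards. Under a fixed budget, the separating threshold in the bound of Kaufmann and Kalyanakrishnan can be removed, which gives the Chernoff-information complexity they conjectured. With many arms, a smaller sum $H$ of inverse KL-divergences suffices. When many arms lie near each side of the gap, subset selection has a sharp threshold at $H\log K$ samples. Every algorithm fails below it, and a simple variant of KL-LUCB succeeds above it without knowing anything about the means. Their heuristic KL-LUCB-log($t$) comes within a factor two of this threshold. Its error then decays only polynomially, and we find the exact exponent for almost all budgets.

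**Keywords:** Stochastic multi-armed bandits, subset selection, fixed budget, Chernoff information.

## 1. Introduction

A bandit has $K$ arms, and arm $a$ gives independent Bernoulli rewards with unknown mean $p_a$. For the analysis we label the arms so that $1>p_1\ge\dots\ge p_K>0$. Given $1\le m<K$, the arms of $\mathcal S_m^*=\{1,\dots,m\}$ are the *top* arms, and the others are the *bottom* arms. In the fixed-budget problem Explore-$m$-FB, an algorithm makes at most $n$ draws and returns $m$ arms. Its error probability $e_n$ is the probability that some returned arm has mean below $p_m-\epsilon$. We take $\epsilon=0$ everywhere except in Theorem 1, and assume $p_m>p_{m+1}$ whenever $\epsilon=0$.

Kaufmann and Kalyanakrishnan (2013) introduced KL-LUCB, which equips the LUCB algorithm of Kalyanakrishnan et al. (2012) with KL confidence intervals. They proposed two fixed-budget versions. The first, KL-LUCB-E, is tuned with the complexity of the problem. Their proof waits until the intervals are separated by a threshold $c$, which then appears in the bound. The second, KL-LUCB-log($t$), needs no tuning and came with no guarantee. In their experiment it beat both KL-LUCB-E and the SAR algorithm of Bubeck et al. (2013).

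A fixed-budget algorithm need not certify its answer, and its guess may be right long before its intervals separate. We therefore ask: *when does the guess of KL-LUCB become right, and how likely is it to be wrong later?*

The answer rests on one observation. While the guess is wrong and the intervals are valid, some arm being drawn has an interval that covers the whole gap $[p_{m+1},p_m]$. This removes $c$ from the analysis. It also leads to a variant, KL-Half, that makes one draw per round instead of two. We show that KL-Half has the optimal constant in two many-armed regimes: for the budget at which success becomes possible, and for the error exponent when the complexity is known and $m=o(K)$. For KL-LUCB-log($t$), we prove an advantage of order $\log K$ over SAR at moderate budgets, and determine its polynomial error at large budgets.

Section 2 presents the complexity terms and earlier results. Section 3 defines the algorithms and Section 4 analyzes them. Section 5 treats KL-LUCB-log($t$) at large budgets. The lower bounds and the result of Section 5 are proved in the appendices.

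## 2. Complexity measures for Explore-$m$-FB

Let $d(x,y)$ be the KL-divergence between Bernoulli distributions. Their Chernoff information is
$$d^*(x,y)=\min_z\max\{d(z,x),d(z,y)\}.$$
The *far edge* of arm $a$ is $\bar p_a=p_{m+1}$ for a top arm and $\bar p_a=p_m$ for a bottom arm. Write $\Delta_a=|p_a-\bar p_a|$ and
$$H^*_\epsilon=\min_{c\in[p_{m+1},p_m]}\sum_a\frac1{\max(d^*(p_a,c),\epsilon^2/2)},$$
$$H^{\rm target}_\epsilon=\sum_a\frac1{\max(d^*(p_a,\bar p_a),\epsilon^2/2)},\qquad H=\sum_a\frac1{d(p_a,\bar p_a)}.$$
Then $H<H_0^{\rm target}\le H_0^*$. Kaufmann and Kalyanakrishnan (2013) conjectured that $H^{\rm target}_\epsilon$ is the complexity of subset selection, but their bounds involve $H^*_\epsilon$.

When the complexity is known, existing bounds have the form $e_n\le\mathrm{poly}(n,K)\,e^{-(n-K)/G}$. The table gives $G$ for $\epsilon=0$. Its inequalities follow from Pinsker's inequality.

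| Algorithm | $G$ |
|---|---|
| UCB-E, for $m=1$ (Audibert et al., 2010) | $18\sum_a\Delta_a^{-2}$ |
| UGapEb (Gabillon et al., 2012) | $8\sum_a\Delta_a^{-2}$ |
| KL-LUCB-E (Kaufmann and Kalyanakrishnan, 2013) | $2H_0^*$ |
| KL-LUCB-E (Theorem 1) | $2H_0^{\rm target}$ |
| KL-Half (Theorem 1) | $H_0^{\rm target}\le2\sum_a\Delta_a^{-2}$ |
| KL-Half, many arms (Theorem 2) | $(1+o(1))H$, where $H\le\frac12\sum_a\Delta_a^{-2}$ |

When the complexity is unknown, the error exponent must in general lose a factor $\log K$ (Carpentier and Locatelli, 2016). SAR, the anytime LUCB of Jun and Nowak (2016), and the reduction of Balagopalan et al. (2026) obtain exponential bounds with logarithmic losses.

The quantity $H$ is known from the fixed-confidence setting. There, error probability $\delta$ requires $H\log(1/(2.4\delta))$ samples in expectation (Kaufmann et al., 2016), but the optimal constant is in general larger than $H$ (Garivier and Kaufmann, 2016).

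Simchowitz et al. (2017) and Chen et al. (2017) showed that logarithms of the number of arms are needed even at constant confidence. Their bounds do not identify the leading constant. Malloy and Nowak (2014) found a sharp KL threshold for sparse recovery with two given distributions. Our threshold allows heterogeneous means, and the algorithm that attains it knows none of them.

## 3. Two algorithms based on confidence intervals

Let $\hat p_{a,k}$ be the mean of the first $k$ rewards of arm $a$. For an exploration rate $b$, put
$$\mathcal I_{a,k}(b)=[L_{a,k}(b),U_{a,k}(b)]=\{q:\ k\,d(\hat p_{a,k},q)\le b\}.$$
Both endpoints are nondecreasing in the empirical mean. For a given empirical mean, the interval shrinks with $k$ and grows with $b$. By Pinsker's inequality, each endpoint is within $\sqrt{b/(2k)}$ of $\hat p_{a,k}$.

Both algorithms first draw every arm once. At round $t=1,2,\dots$, arm $a$ has been drawn $N_a(t)$ times and has bounds $L_a(t)$ and $U_a(t)$. The algorithm forms a set $J(t)$ of $m$ arms and computes
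$$u_t=\operatorname*{argmax}_{a\notin J(t)}U_a(t),\qquad l_t=\operatorname*{argmin}_{a\in J(t)}L_a(t),\qquad B(t)=U_{u_t}(t)-L_{l_t}(t).$$
Ties are broken arbitrarily.

**The KL-LUCB algorithm** The interval of arm $a$ is $\mathcal I_{a,N_a(t)}(\beta(t))$, and $J(t)$ consists of the $m$ arms with the largest empirical means. In each round before $T=\lfloor (n-K)/2\rfloor+1$, the algorithm draws $u_t$ and $l_t$. At round $T$ it returns $J(T)$.

KL-LUCB-E uses a constant rate $\beta(t)=b$, and stops with the answer $J(t)$ as soon as $B(t)\le\epsilon$. KL-LUCB-log($t$) uses $\beta(t)=\log t$ and always runs until round $T$.

**The KL-Half algorithm** Our variant sets aside the arms with the best lower bounds and samples optimistically among the rest. At the end of the budget it returns the arms with the best *upper* bounds.

> **Algorithm 1: KL-Half** (budget $n$, rate $b$, tolerance $\epsilon$)
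>
> Draw each arm once. For $t=1,\dots,T=n-K+1$:
>
> 1. Set $L_a(t)=\max_{k\le N_a(t)}L_{a,k}(b)$ and $U_a(t)=\min_{k\le N_a(t)}U_{a,k}(b)$.
> 2. Let $J(t)$ be the $m$ arms with the largest $L_a(t)$. Compute $u_t$ and $B(t)$.
> 3. If $B(t)\le\epsilon$, stop and return $J(t)$.
> 4. If $t=T$, return the $m$ arms with the largest $U_a(t)$. Otherwise draw $u_t$.

The choice $b=\log n$ requires no knowledge of the problem.

## 4. Analysis of KL-LUCB and KL-Half

### 4.1. Two concentration results

For distinct $p,q\in(0,1)$, define
$$\rho(p,q)=\frac{\log(1-p)}{\log(1-q)}\ \text{ if }q<p,\qquad \rho(p,q)=\frac{\log p}{\log q}\ \text{ if }q>p.$$
In both cases $\rho(p,q)>1$.

**Lemma 1** *Let $b>0$ and $0<q<p_a$. Then*
$$\mathbb P(\exists k\ge1:\ U_{a,k}(b)\le q)\le\frac{e^{-\rho(p_a,q)b}}{1-e^{-d(q,p_a)}}.$$
*For $p_a<q<1$, the same bound holds for the event $\{\exists k:L_{a,k}(b)\ge q\}$.*

**Proof** By symmetry we treat only $q<p_a$. Write $\rho=\rho(p_a,q)$. The function $f(x)=d(x,p_a)-\rho\,d(x,q)$ is concave, with $f(0)=0$ and $f(q)=d(q,p_a)$. Hence $f(x)\ge x\,d(q,p_a)$ on $[0,q]$.

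For $j\ge0$, let $k_j$ be the least $k\ge1$ such that $j/k\le q$ and $k\,d(j/k,q)\ge b$. If $U_{a,k}(b)\le q$ and the arm has had $j$ successes in $k$ draws, then $k\ge k_j$. So $\hat p_{a,k_j}\le j/k_j$. By Chernoff's inequality, this has probability at most
$$e^{-k_jd(j/k_j,p_a)}\le e^{-\rho b-j\,d(q,p_a)}.$$
Summing over $j$ gives the result. □

Let $z^*\in[p_{m+1},p_m]$ satisfy $d(z^*,p_m)=d(z^*,p_{m+1})$. This is the point that defines the Chernoff information between arms $m$ and $m+1$. The next lemma says that, once an arm has excluded its far edge, its empirical mean is likely to stay on the correct side of $z^*$.

**Definition 1** *Fix $p_{m+1}\le q_-\le q_+\le p_m$ and a rate $b$. A bottom arm $a$* relapses *if there are $k\le k'\le n$ with $U_{a,k}(b)<q_+$ and $\hat p_{a,k'}\ge z^*$. A top arm relapses if there are $k\le k'\le n$ with $L_{a,k}(b)>q_-$ and $\hat p_{a,k'}\le z^*$.*

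**Lemma 2** *A bottom arm relapses with probability at most $\mathbb P(\exists k\le n:U_{m,k}(b)<q_+)$. A top arm relapses with probability at most $\mathbb P(\exists k\le n:L_{m+1,k}(b)>q_-)$.*

**Proof** Let $a$ be a bottom arm. For $x\ge z^*$,
$$d(x,p_a)\ge d(x,p_{m+1})\ge d(x,p_m).$$
So a finite reward sequence with average at least $z^*$ is no more likely under $p_a$ than under $p_m$. Sum over the sequences whose last term completes a relapse for the first time. None is a prefix of another, and each has a prefix whose upper bound is below $q_+$. This proves the first claim, and the second is symmetric. □

### 4.2. Error bounds and discussion

Our first result holds for every instance and every tolerance.

**Theorem 1** *Let $\epsilon\ge0$ and $n>K$. Run KL-LUCB-E with $0<b\le\frac{n-K}{2H^{\rm target}_\epsilon}$, or KL-Half with $0<b\le\frac{n-K}{H^{\rm target}_\epsilon}$. Then*
$$e_n\le3Kn\,e^{-b}.$$

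The conjectured complexity is thus a valid upper bound in the fixed-budget setting. With many arms it can be improved further. Call an instance *$\zeta$-separated* if all its means lie in $[\zeta,1-\zeta]$ and $p_m-p_{m+1}\ge\zeta$. For such an instance,
$$2\zeta^2\le d(p_a,\bar p_a)\le\log(1/\zeta)\quad\text{for all }a,\tag{1}$$
so $H$ is of order $K$.

**Theorem 2** *For all $\zeta,\xi\in(0,1)$ there is a constant $C$ such that, on every $\zeta$-separated instance with $K\ge C$:*

1. *KL-Half has $e_n\le CKe^{-b}$ if $n\ge(1+\xi)Hb$;*
2. *KL-LUCB-E has $e_n\le CKe^{-b}$ if $n\ge2(1+\xi)Hb$;*
3. *KL-LUCB-log($t$) has $e_n\le CK/n$ if $n\ge2(1+\xi)H\log n$.*

For example, suppose half the arms have mean $\frac12+\frac\Delta2$ and half have mean $\frac12-\frac\Delta2$, with $\Delta$ small. Then $2H_0^*\approx16K/\Delta^2$ and $H\approx K/(2\Delta^2)$. For large $K$, the guaranteed exponent improves on the original one by a factor of about 32.

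**A sharp threshold** Consider a sequence of $\zeta$-separated instances with $K\to\infty$. We call it *crowded* if, for every $\eta>0$, each of $[p_m,p_m+\eta]$ and $[p_{m+1}-\eta,p_{m+1}]$ contains $K^{1-o(1)}$ means. For example, draw the means from a fixed distribution on $[\zeta,1-\zeta]$ whose support has a gap of length at least $\zeta$, and let the top arms be those above the gap.

**Theorem 3** *Take a crowded sequence and present the arms in uniformly random order. Consider any algorithm, which may know the means up to permutation, and let $N_a$ be its number of draws of arm $a$. For every $\xi\in(0,1)$,*
$$\mathbb P\left(\text{it returns }\mathcal S_m^*\text{, and }N_a<\frac{(1-\xi)\log K}{d(p_a,\bar p_a)}\text{ for at least }\xi K\text{ arms}\right)\to0.$$

**Corollary 1** *In the setting of Theorem 3, for every $\xi\in(0,1)$:*

1. *Every algorithm has $e_n\to1$ if $n\le(1-\xi)H\log K$.*
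2. *KL-Half with $b=\log n$ has $e_n\to0$ if $n\ge(1+\xi)H\log K$.*
3. *KL-LUCB-log($t$) has $e_n\to0$ if $n\ge2(1+\xi)H\log K$.*
4. *SAR has $e_n\to1$ if $n\le K\log^2K/(5\log(1/\zeta))$.*
5. *Let $n_{\rm u}=K\log K/d^*(p_m,p_{m+1})$. Uniform sampling, followed by choosing the largest empirical means, has $e_n\to1$ if $n\le(1-\xi)n_{\rm u}$ and $e_n\to0$ if $n\ge(1+\xi)n_{\rm u}$.*

In this regime, Chernoff information sets the threshold for uniform sampling and KL-divergence sets it for adaptive sampling. Knowing the means up to permutation saves nothing at first order.

**Optimality of the exponent** The constant in Theorem 2 is also optimal when few arms are selected. The next statement follows from a standard change of measure, of the kind used by Carpentier and Locatelli (2016).

**Proposition 1** *Let $K>2m$ and $H'=\sum_{a>2m}1/d(p_a,p_m)$. For $a>m$, obtain the instance $p^{(a)}$ from $p$ by lowering the mean of arm $m$ to $p_{m+1}$ and raising that of arm $a$ to $p_m$. Every algorithm satisfies*
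$$\liminf_{n\to\infty}\frac1n\log\max_{a>m}e_n(p^{(a)})\ge-\frac1{H'}.$$

Suppose $p$ is $\zeta$-separated and $m=o(K)$. By (1), $H'$ and the complexities of all the $p^{(a)}$ equal $(1+o(1))H$. So the best exponent that can be guaranteed on these instances is $(1+o(1))/H$, and KL-Half attains it. This includes best-arm identification.

### 4.3. Proof of Theorems 1 and 2

Fix $p_{m+1}\le q_-\le q_+\le p_m$. Call round $t$ *valid* if every top arm has $U_a(t)\ge q_+$ and every bottom arm has $L_a(t)\le q_-$.

A round of KL-Half is *resolved* if every bottom arm has $U_a(t)<q_+$. A round of KL-LUCB is resolved if, in addition, every top arm has $L_a(t)>q_-$. The intervals of top and bottom arms may still overlap in a resolved round.

**Proposition 2** *In a valid round that is not resolved, one of the arms selected for drawing has an interval that contains $[q_-,q_+]$ and has length at least $B(t)$.*

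**Proof** We drop $t$ from the notation.

For KL-Half, at most $m$ arms have $L_a>q_-$, so all of them lie in $J$. Hence $L_u\le q_-$. If $U_u<q_+$, then all $K-m$ arms outside $J$ have upper bounds below $q_+$. By validity they are the bottom arms, and the round is resolved. Therefore $U_u\ge q_+$. Since $L_u\le L_l$, the interval of $u$ has length at least $B$.

For KL-LUCB there are four cases.

- Suppose $U_u\ge q_+$ and $L_l\le q_-$. The empirical mean of $l$ is at least that of $u$. If $N_l\le N_u$, this gives $U_l\ge U_u$. Otherwise it gives $L_u\le L_l$. So the interval of the less sampled arm contains $[L_l,U_u]$.
- Suppose $U_u\ge q_+$ and $L_l>q_-$. By validity $J=\mathcal S_m^*$. Thus $u$ is a bottom arm and $L_u\le q_-<L_l$, so arm $u$ has the required interval.
- The case $U_u<q_+$ and $L_l\le q_-$ is symmetric.
- If $U_u<q_+$ and $L_l>q_-$, then $J=\mathcal S_m^*$ and the round is resolved. □

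The comparison in the first case is used by Gabillon et al. (2012) to bound their stopping index. Choosing intervals by their position relative to an order statistic is also familiar from selection with uncertain inputs (Feder et al., 2000). Our next step bounds the budget by a sum of single-arm quantities, as Li et al. (2023) do for greedy sampling.

Suppose that the rate lies in $[b_0,b]$ during rounds $t_0,\dots,T$. Define:

- $W$, the event that for all $k\le n$, every top arm has $U_{a,k}(b_0)\ge q_+$ and every bottom arm has $L_{a,k}(b_0)\le q_-$;
- $R$, the event that some arm relapses at rate $b_0$;
- $C_a$, the number of $k\le n$ for which $\mathcal I_{a,k}(b)$ contains $[q_-,q_+]$ and has length greater than $\epsilon$.

**Lemma 3** *On $W\cap R^c\cap\{\sum_aC_a\le T-t_0\}$, each algorithm either stops through the test $B(t)\le\epsilon$ or returns $\mathcal S_m^*$.*

**Proof** Suppose that the test never stops the algorithm. On $W$, the rounds $t_0,\dots,T$ are all valid. By Proposition 2, each unresolved one gives a pair $(a,N_a(t))$ counted by $C_a$. (For KL-LUCB-log($t$), which has no test, the length condition is automatic because $\epsilon=0$.) These pairs are distinct, since arm $a$ is drawn before the next round. There are $T-t_0+1$ rounds, so one of them is resolved.

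For KL-Half, upper bounds never increase. At round $T$, those of the bottom arms are still below $q_+$, and those of the top arms are not.

For KL-LUCB, no arm relapses. From the resolved round on, every top arm has empirical mean above $z^*$ and every bottom arm has empirical mean below $z^*$. □

**Proof of Theorem 1** Take $q_-=p_{m+1}$, $q_+=p_m$, $t_0=1$ and $b_0=b$. Let $V$ be the event that $p_a\in\mathcal I_{a,k}(b)$ for all $a$ and all $k\le n$. Then $V\subset W$. Chernoff's inequality and Lemma 2 give
$$\mathbb P(V^c)\le2Kne^{-b},\qquad\mathbb P(R)\le Kne^{-b}.$$

On $V$, stopping through the test causes no error. Indeed, if $J(t)\ne\mathcal S_m^*$, a top arm lies outside $J(t)$. Every $a\in J(t)$ then satisfies
$$p_a\ge L_{l_t}(t)\ge U_{u_t}(t)-\epsilon\ge p_m-\epsilon.$$

Also on $V$, an interval counted by $C_a$ contains both $p_a$ and $\bar p_a$, so $k\,d^*(p_a,\bar p_a)\le b$. Its length exceeds $\epsilon$, so $k\epsilon^2/2\le b$. Hence $\sum_aC_a\le bH_\epsilon^{\rm target}$. This sum is an integer, so it is at most $T-1$ by the choice of $b$. Lemma 3 concludes the proof. □

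**Proof of Theorem 2** Let $w\in\{1,2\}$ be the number of draws per round, and put $b=\log n$ for KL-LUCB-log($t$). In all three cases $n\ge w(1+\xi)Hb$.

By uniform continuity, there is $\eta\in(0,\zeta/4)$, depending only on $\zeta$ and $\xi$, with the following property. Moving $p_a$ and $\bar p_a$ towards each other by $\eta$ each divides $d(p_a,\bar p_a)$ by at most $1+\xi/2$. Set
$$q_-=p_{m+1}+\eta,\qquad q_+=p_m-\eta,\qquad\gamma=\xi/32,\qquad C_1=2/(\eta^2\gamma).$$

By (1), $b\le n\log(1/\zeta)/K$. If $n<C_1K$, then $b$ is bounded and the claim is trivial for large $C$. We may therefore assume $n\ge C_1K$ and $K\ge C_1\log(1/\zeta)$. These imply $K\le\gamma n$ and $b\le n/C_1$.

For the constant-rate algorithms, take $t_0=1$ and $b_0=b$. For KL-LUCB-log($t$), take $t_0=\lceil\gamma n\rceil$ and $b_0=\log(\gamma n)$. Lemmas 1 and 2 give
$$\mathbb P(W^c)+\mathbb P(R)\le\frac{2Ke^{-b}}{\gamma(1-e^{-2\eta^2})}.$$
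On $W$ the test cannot return a wrong set, since a wrong $J(t)$ has $B(t)\ge q_+-q_->0$.

Let $D_a$ be the last $k$ at which $\hat p_{a,k}$ deviates from $p_a$ by more than $\eta$ in the direction of $\bar p_a$, with $D_a=0$ if there is none. The maximal form of Hoeffding's inequality gives $\mathbb P(D_a\ge k)\le e^{-2\eta^2k}$. Hence $\mathbb E\,e^{\eta^2D_a}\le2$, and by independence
$$\mathbb P\Big(\sum_aD_a>\gamma n\Big)\le2^Ke^{-\eta^2\gamma n}\le e^{-n/C_1}\le e^{-b}.$$

If $k>D_a$ is counted by $C_a$, the choice of $\eta$ gives $k\le(1+\xi/2)b/d(p_a,\bar p_a)$. So when $\sum_aD_a\le\gamma n$,
$$\sum_aC_a\le\gamma n+\frac{1+\xi/2}{1+\xi}\cdot\frac nw\le\frac nw-3\gamma n\le T-t_0.$$
Lemma 3 concludes the proof. □

## 5. KL-LUCB-log($t$) at large budgets

We now fix the instance and let the number of rounds $T\approx n/2$ grow. Define
$$\kappa=\min\big\{\rho(p_m,p_{m+2}),\ \ \rho(p_{m+1},p_{m-1}),\ \ \rho(p_{m-1},p_{m+1})+\rho(p_{m+2},p_m)\big\},\tag{2}$$
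omitting any term that involves a nonexistent arm.

**Theorem 4** *Let $K\ge3$ and let the means be distinct. There are constants $c,C>0$ and a set $\mathcal T\subset\mathbb N$ of density one such that KL-LUCB-log($t$) satisfies*
$$\mathbb P(J(T)\ne\mathcal S_m^*)\ge c\,T^{-\kappa}\quad\text{for all large }T,$$
$$\mathbb P(J(T)\ne\mathcal S_m^*)\le C\,T^{-\kappa}\quad\text{for all }T\in\mathcal T.$$

The three terms of (2) correspond to three ways of failing.

1. Arm $m$ has never given a reward, and the algorithm keeps comparing arms $m+1$ and $m+2$.
2. Arm $m+1$ has always given a reward, and the algorithm keeps comparing arms $m-1$ and $m$.
3. Arms $m-1$ and $m+2$ are both misplaced in these ways, while the algorithm compares the correct pair.

The third can be the most likely. For $m=2$ and means $(0.99,0.51,0.49,0.01)$, the three terms are about $71$, $71$ and $13.7$. No term compares $p_m$ with $p_{m+1}$. In particular, for $m=1$,
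$$\kappa=\frac{\log(1-p_1)}{\log(1-p_3)},$$
which does not depend on the second best arm.

On the instance $B_1$ of Kaufmann and Kalyanakrishnan (2013) with $m=3$, the exponent is $\kappa=\log0.4/\log0.45\approx1.15$. The error of SAR decays exponentially, so the ranking observed in their experiment must reverse at large enough budgets. Corollary 1 shows that, with many arms, that ranking does hold over a range of budgets spanning a factor of order $\log K$.

Ratios of divergences such as $\rho$ also govern the regret tail of KL-UCB (Fan and Glynn, 2021). Wu and Zhou (2018) found that unlucky initial rewards likewise prevent exponential convergence of the OCBA procedure.

## 6. Conclusion

The guess of KL-LUCB is right, with high probability, once each arm has excluded the far edge of the gap. The intervals do not need to separate. This gives the conjectured Chernoff-information bound for every fixed-budget instance, and a KL bound when there are many arms. KL-Half attains the optimal constant in that bound, and reaches the threshold $H\log K$ without tuning.

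Three questions remain open. We have located the threshold of KL-LUCB-log($t$) itself only between $H\log K$ and $2H\log K$. The upper bound of Theorem 4 omits a sparse set of budgets, at which a neglected arm may be about to be revisited. Finally, for sequences that are not crowded, the factor $\log K$ can be too large, and we do not know the sharp threshold.

## Appendix A. Lower bounds

We use the standard binomial estimate
$$\mathbb P(\hat p_{a,k}=j/k)\ge\frac{e^{-k\,d(j/k,p_a)}}{k+1}.\tag{3}$$

**Proof of Theorem 3** We show that almost every arm is indistinguishable from many arms on the other side of the gap until it has been drawn often enough.

Choose $\eta\in(0,\zeta/8)$ with the following property. Whenever $x,y\in[\zeta,1-\zeta]$ and $|x-y|\ge\zeta$, moving each of $x$ and $y$ by at most $2\eta$ changes $d(x,y)$ by a factor of at most $1+\xi/8$.

*Groups and decoys.* Partition the arms into at most $2\lceil1/\eta\rceil$ groups. Each group lies on one side of the gap, and its means are within $\eta$ of one another. For a group $g$, let $x_g$ be one of its means, let $y_g$ be its far edge, and put
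$$k_g=\left\lceil\frac{(1-\xi/2)\log K}{d(x_g,y_g)}\right\rceil.$$
Every arm $a$ of this group satisfies
$$k_g\ge\frac{(1-\xi)\log K}{d(p_a,\bar p_a)}.\tag{4}$$

For each $g$, choose $\lceil K^{1-\xi/8}\rceil$ arms from the other side whose means are within $\eta$ of $y_g$. Because the sequence is crowded, these sets can be chosen disjoint for large $K$. Move these *decoys* from their own groups into $g$. There are $o(K)$ decoys in all, and we call the other arms *regular*.

*Classes.* The class $(g,j)$ consists of the arms of group $g$ that have exactly $j$ successes among their first $k_g$ rewards. There are $O(\log K)$ classes. Call a class *typical* if $|j/k_g-x_g|\le2\eta$. Call it *mixed* if it contains at least $r=K^{\xi/8}/2$ top arms and at least $r$ bottom arms.

By (3), for large $K$ each decoy of $g$ falls into a given typical class of $g$ with probability at least $K^{-1+\xi/4}$. By Chernoff's inequality, with probability tending to one every typical class contains at least $r$ decoys.

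A regular arm falls into an atypical class with probability $o(1)$, uniformly over the arms. The classes with fewer than $r$ regular arms together contain $O(r\log K)=o(K)$ regular arms. Hence, with probability tending to one,
$$\text{fewer than }\xi K/2\text{ arms are decoys or lie outside the mixed classes.}\tag{5}$$

*Searching within a class.* The algorithm sees positions, to which the arms are assigned at random. Condition on the class of each arm, the class of each position, the first $k_g$ rewards at each position, and the later rewards of each arm. The likelihood of the first $k_g$ rewards depends only on their sum. So, conditionally, the assignments of arms to positions within the classes are uniform and independent.

Say that a position in group $g$ is *opened* when it is drawn for the $(k_g+1)$-th time, and reveal its arm at that moment. The algorithm's choices are determined by the conditioning variables, its own randomness, and the arms revealed so far. When it ends, open the remaining positions, starting with those it returned. Each position is chosen before its arm is revealed, so the arms of each class are revealed in uniformly random order.

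Take a mixed class of size $s$, and let $h=\lfloor\xi s/4\rfloor$. Suppose that the algorithm is right and leaves at least $\xi s/2$ positions of this class unopened. Among the last $2h$ arms revealed in the class, all top arms then precede all bottom arms. So either the last $h$ include no top arm, or the preceding $h$ include no bottom arm. For large $K$, this has probability at most
$$2(1-h/s)^r\le2e^{-\xi r/5}.$$

Take a union bound over the classes. Outside an event of probability $o(1)$, an algorithm that is right leaves fewer than $\xi K/2$ arms of mixed classes unopened. Every opened regular arm has $N_a>k_g$. Together with (4) and (5), this proves the theorem. □

**Proof of Corollary 1**

1. Apply Theorem 3 with a small $\xi'$. By (1), outside an event of probability $o(1)$, success requires
$$n\ge(1-\xi')\Big(H-\frac{\xi'K}{2\zeta^2}\Big)\log K.$$
Since $H\ge K/\log(1/\zeta)$, the right side exceeds $(1-\xi)H\log K$ when $\xi'$ is small enough.

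2. The function $n/\log n$ is increasing for $n\ge3$, and $\log(H\log K)\sim\log K$. For large $K$ we therefore have $n\ge(1+\xi/2)H\log n$. Theorem 2 gives $e_n\le CK/n\to0$.

3. The same argument applies with $2H$ in place of $H$.

4. SAR removes one arm per phase. The arm removed in phase $i$ has been drawn $\lceil(n-K)/((K+1-i)\overline{\log}K)\rceil$ times, where $\overline{\log}K\sim\log K$ (Bubeck et al., 2013). So each of the first $\lfloor K/2\rfloor$ arms removed receives at most $(\frac25+o(1))\log K/\log(1/\zeta)$ draws. Apply (1) and Theorem 3 with $\xi=1/3$.

5. Let each arm be drawn $k=\lfloor n/K\rfloor$ times. The probability that some arm is not strictly on its own side of $z^*$ is at most $Ke^{-kd^*(p_m,p_{m+1})}$. This tends to zero when $n\ge(1+\xi)n_{\rm u}$.

   Now let $n\le(1-\xi)n_{\rm u}$ and take $\eta$ small. For large $K$, each top arm within $\eta$ of $p_m$ has $\hat p_{a,k}<z^*$ with probability at least $K^{-1+\xi/2}$. This follows from (3) with $j=\lceil kz^*\rceil-1$ when $k$ exceeds a constant, and from the lower bound $\zeta^k$ otherwise. By crowding and independence, with probability tending to one some top arm falls below $z^*$. Likewise some bottom arm rises above it. □

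**Proof of Proposition 1** Let $Q$ be the law of the run when the mean of arm $m$ is lowered to $p_{m+1}$ and nothing else is changed. For $a>m$, let $E_a$ be the event that $a$ is not returned and $N_a\,d(p_a,p_m)\le n/H'$.

The sum of $1/d(p_a,p_m)$ over the unreturned arms $a>m$ is at least $H'$. Since there are at most $n$ draws, some $E_a$ always occurs. So $Q(E_a)\ge1/K$ for some $a$.

The log-likelihood ratio of $Q$ against $p^{(a)}$ is a random walk with bounded steps of mean $d(p_a,p_m)$, evaluated at step $N_a$. By Kolmogorov's inequality, it is at most $N_a\,d(p_a,p_m)+n^{2/3}$ with $Q$-probability $1-o(1)$. Under $p^{(a)}$, the event $E_a$ is an error. Hence
$$e_n(p^{(a)})\ge(1/K-o(1))\,e^{-n/H'-n^{2/3}}.\qquad\square$$

## Appendix B. Proof of Theorem 4

Constants in this appendix depend on the instance, and $T$ is large.

**Upper bound** Let $\mathcal T$ be the set of $T$ such that
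$$|k\,d(j/k,p_a)-\log T|>T^{-1/6}\tag{6}$$
for all arms $a$ and all integers $1\le k\le\log^2T$ and $0\le j\le k$. The range $[M,2M]$ contains $O(M^{5/6}\log^4M)$ integers outside $\mathcal T$, so $\mathcal T$ has density one. Fix $T\in\mathcal T$.

Let $\Delta$ be the least distance between two means, and let $\eta=T^{-1/5}$. Let $E$ be the event that, for every arm $a$:

- $\mathcal I_{a,k}(\log T)\subset[p_a-\Delta/3,p_a+\Delta/3]$ whenever $\log^2T\le k\le T$;
- $\mathcal I_{a,k}(\log T)\subset[p_a-\eta,p_a+\eta]$ whenever $\sqrt T\le k\le T$.

By Hoeffding's inequality, $\mathbb P(E^c)$ decays faster than every power of $T$. We work on $E$.

Call round $s$ *calm* if both $u=u_s$ and $l=l_s$ have been drawn at least $\sqrt T$ times. In a calm round $p_l\ge p_u-2\eta$, which forces $p_l>p_u$. Moreover,
$$U_a(s)\le p_u+\eta\ \text{ for }a\notin J(s),\qquad L_a(s)\ge p_l-\eta\ \text{ for }a\in J(s).\tag{7}$$

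*Round $T$ is calm.* At most $K\sqrt T$ rounds are not calm, so some round in $[T-K\sqrt T-1,T]$ is calm. It suffices to show that if such a round $s<T$ is calm, then round $s+1$ selects the same arms $u$ and $l$.

Only these two arms are drawn at round $s$. By (7) and the definition of $E$, $J(s+1)=J(s)$. Suppose that $u_{s+1}=a\ne u$. Arm $a$ has the same count $k$ and the same empirical mean $x$ in both rounds, and
$$U_a(s)\le p_u+\eta,\qquad U_a(s+1)\ge p_u-\eta.\tag{8}$$
If $k\ge\log^2T$, then (8) gives $|p_a-p_u|\le\Delta/3+\eta$, which is impossible. So $k<\log^2T$.

The first inequality of (8) gives $x\le p_u+\eta$ and $k\,d(x,p_u+\eta)\ge\log s$. The map $q\mapsto d(x,q)$ is Lipschitz near $p_u$, uniformly in $x$. If $x\ge p_u-\eta$, we would get $\log s=O(k\eta)$, which is false. So $x<p_u-\eta$, and the second inequality of (8) gives $k\,d(x,p_u-\eta)\le\log(s+1)$. Therefore
$$|k\,d(x,p_u)-\log T|=O(\eta\log^2T+T^{-1/2}),$$
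which contradicts (6). Hence $u_{s+1}=u$. Symmetrically $l_{s+1}=l$, so round $T$ is calm.

*The three cases.* Apply (7) at $s=T$, where $l<u$. If $J(T)\ne\mathcal S_m^*$, there are a top arm $a\notin J(T)$ and a bottom arm $a'\in J(T)$.

- If $u\ge m+2$, then $U_a(T)\le p_{m+2}+\eta$.
- If $l\le m-1$, then $L_{a'}(T)\ge p_{m-1}-\eta$.
- Otherwise $l=m$ and $u=m+1$. Then $a\le m-1$ and $a'\ge m+2$, with $U_a(T)\le p_{m+1}+\eta$ and $L_{a'}(T)\ge p_m-\eta$.

Apply Lemma 1 with $b=\log T$ and sum over $a$ and $a'$. In the third case, use the independence of the two reward sequences. The function $\rho(p,q)$ increases as $p$ moves away from $q$, and the shifts by $\eta$ change it by $O(\eta)$. Since $T^{O(\eta)}=O(1)$, the total probability is $O(T^{-\kappa})$.

**Lower bound** For each term of (2), we choose a wrong set $J_0$ and one or two *frozen* arms. A low frozen arm $a$ comes with a level $q$, and a high frozen arm $a'$ with a level $q'$.

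| Term | $J_0$ | Low arm and level | High arm and level |
|---|---|---|---|
| First | $\mathcal S_m^*\cup\{m+1\}\setminus\{m\}$ | $a=m,\ q=p_{m+2}$ | none |
| Second | $\mathcal S_m^*\cup\{m+1\}\setminus\{m\}$ | none | $a'=m+1,\ q'=p_{m-1}$ |
| Third | $\mathcal S_m^*\cup\{m+2\}\setminus\{m-1\}$ | $a=m-1,\ q=p_{m+1}$ | $a'=m+2,\ q'=p_m$ |

Take the row that attains $\kappa$, and put
$$k=\left\lceil\frac{\log T}{-\log(1-q)}\right\rceil+1,\qquad k'=\left\lceil\frac{\log T}{-\log q'}\right\rceil+1.$$
Let $F$ be the following event. The first $k$ rewards of the low arm are 0, and the first $k'$ rewards of the high arm are 1. The first reward of each unfrozen arm is 1 if it belongs to $J_0$, and 0 otherwise. Then $\mathbb P(F)\ge c\,T^{-\kappa}$ for some $c>0$.

On $F$, the $m$ arms of $J_0$ always have positive empirical means, and the other $K-m$ arms always have empirical means below one. As long as $N_a(t)\le k$ and $N_{a'}(t)\le k'$, the low arm is therefore outside $J(t)$ and the high arm is inside it. It remains to show that, given $F$, these counts are exceeded by round $T$ with probability $o(1)$.

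Consider the first draw that exceeds one of them, at a round $t<T$. By symmetry, suppose that it is a draw of the low arm. Then $u_t=a$ and $N_a(t)=k$, so $t\ge k$.

Some unfrozen arm $i\notin J(t)$ has $p_i\ge q$. In the first row there are $m+1$ unfrozen arms with mean at least $q$. In the third row there are $m$ of them, and the high arm occupies one place in $J(t)$. Since $u_t=a$,
$$U_i(t)\le U_a(t)=1-t^{-1/k}.$$

If $t\le\sqrt T$, then $U_i(t)\le1-\sqrt{1-q}<q$ at a rate of at least $\log k$. By Lemma 1, the probability that any such arm ever has such a bound is $O(1/k)$.

If $t>\sqrt T$, then $U_i(t)\le q-c'/k$ for a constant $c'>0$, at a rate of at least $\frac12\log T$. By Lemma 1, the corresponding probability is $O(k^2/\sqrt T)$.

Both events depend only on the rewards of unfrozen arms, on which $F$ imposes a condition of fixed positive probability. Since $k$ is of order $\log T$, their conditional probabilities tend to zero. Hence
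$$\mathbb P(J(T)\ne\mathcal S_m^*)\ge(1-o(1))\,\mathbb P(F),$$
which proves the lower bound. □
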